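\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\Cs}{\mathcal{C}_n^{sym}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Random Circulant Matrices]{Random Circulant Matrices: A Short Proof of the Condition Number Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of Manrique-Mir\'on's bound for the condition number of an $n\times n$ circulant matrix $\mathcal{C}_n$ whose first row has i.i.d.\ real entries. For every non-degenerate distribution of the entries we show that $\mathbb{P}(\sigma_{\min}(\mathcal{C}_n)\le t)\le C(t^2+n^{-1/2})$, where $C$ depends on the distribution. The proof uses the characteristic function of an entry only near the origin, and its main step counts the vertices of a regular polygon on one arc. If the entries are also centered with finite fourth moment, we deduce that $\kappa(\mathcal{C}_n)=\mathrm{O}(\varepsilon^{-1}n^{\rho+1/2}(\log n)^{1/2})$ with probability $1-\mathrm{O}(\varepsilon^2n^{-2\rho}+n^{-1/2})$, for all $\varepsilon>0$ and $\rho\ge0$. If they are centered with finite variance, then $\kappa(\mathcal{C}_n)=\mathrm{O}(\varepsilon^{-1}n^{\rho+1/2}\log n)$ with probability $1-\mathrm{O}(\varepsilon^2n^{-2\rho}+1/\log n)$. These statements contain the original ones. The argument also applies to symmetric circulant matrices, where it corrects an exponent in the earlier bound.
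\end{abstract}

\maketitle

\section{Introduction}

The extreme singular values of a matrix $A$ with at least as many rows as columns are
\[
\smax(A)=\max_{\|x\|_2=1}\|Ax\|_2,\qquad \smin(A)=\min_{\|x\|_2=1}\|Ax\|_2 .
\]
Their ratio $\kappa(A)=\smax(A)/\smin(A)$, taken to be infinite if $\smin(A)=0$, is the \emph{condition number} of $A$. It controls how much an error in $b$ can be amplified when one solves $Ax=b$. For a random matrix, the harder half of a bound on $\kappa$ is usually the lower bound on $\smin$. Rudelson and Vershynin \cite{RV1} obtained such a bound for square matrices with independent and identically distributed (i.i.d.) sub-Gaussian entries. Their method needs independent rows, whereas in a circulant matrix the first row determines all the others.

Let $\Cn$ be a circulant matrix whose first row has i.i.d.\ entries. Meckes \cite{Mec} estimated the probability that $\Cn$ is singular when the entries are random signs, and Miller \cite{Mil} found its asymptotics for Bernoulli entries. Pan, Svadlenka and Zhao \cite{PSZ} treated the condition number in the Gaussian case. For general entries, Manrique-Mir\'on \cite[Theorem 2.10]{Man} proved that for $\varepsilon>0$, $\rho\in(0,1/4)$ and large $n$,
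\begin{equation}\label{eq:old}
\Prob{\kappa(\Cn)\le \frac{C_0}{\varepsilon}n^{\rho+1/2}(\log n)^{1/2}}\ge 1-C_1\left((\varepsilon^2+\varepsilon)n^{-2\rho}+n^{-1/2+\mathrm{o}(1)}\right).
\end{equation}
Here an entry $\xi$ is assumed to be centered, to have a moment generating function (m.g.f.) near zero, and to satisfy
\begin{equation}\label{H}\tag{H}
\sup_{u\in\R}\Prob{|\xi-u|\le1}\le 1-q,\qquad \Prob{|\xi|>M}\le q/2
\end{equation}
for some $M>0$ and $q\in(0,1)$. The second part of that theorem assumes finite variance in place of the m.g.f. It has $\log n$ in place of $(\log n)^{1/2}$, and $(\log n)^{-1/2}$ in place of $n^{-1/2+\mathrm{o}(1)}$. Our purpose is to give a simpler proof of both parts.

Later work concerns limit laws. Barrera and Manrique-Mir\'on \cite{BM2} found the limiting distributions of $\smin(\Cn)$ and of the normalized condition number, for centered entries with a moment of order $2+\delta$. For standardized entries with a third moment, Manrique \cite[Theorem 2.3]{Man2} showed that the distribution function of $\smin(\Cn)$ is within $\mathrm{O}((\log n)^{-A})$ of its Gaussian counterpart, for every $A$. These results do not give the polynomial error term in \eqref{eq:old}.

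The lower bound for $\smin$ in \cite{Man} follows Barrera and Manrique \cite{BM1}. It rests on the small ball theorem of Rudelson and Vershynin \cite[Theorem 7.5]{RV2}, which is stated in terms of the least common denominator of a matrix. To apply it, one estimates the distance from a vector of cosines to the integer lattice, separates the frequencies $k$ by the size of $\gcd(k,n)$, and uses the bound $n^{\mathrm{o}(1)}$ for the number of divisors of $n$. The upper bound for $\smax$ comes from a Salem--Zygmund inequality on the whole unit circle, and from a theorem of Weber \cite{Web} in the case of finite variance.

Our proof uses none of these results. The characteristic function of an eigenvalue, at a point of modulus $r$, is a product of $n$ values of the characteristic function $\varphi$ of an entry. The arguments of $\varphi$ are the abscissas of the vertices of a regular polygon of radius $r$. Arithmetic enters the earlier proof because $|\varphi|$ may return to $1$ away from the origin. We discard every factor whose argument is not near the origin. When $r$ is large, but small compared with the number of vertices, a single arc of the circle still supplies at least a constant times $n/r$ factors that are bounded away from $1$. This is enough for Esseen's inequality. For $\smax$, a union bound over the $n$ eigenvalues handles both moment assumptions at once.

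The ingredients are known. Eigenvalues are grouped by the order of the corresponding root of unity in \cite{Mec,BM1,Man}. Vertices of the polygon are counted on arcs in \cite[Appendix B]{Man}, where many arcs are combined to estimate the distance to the lattice. Lemma \ref{lem:esseen} is due to Esseen \cite{Ess}, and characteristic functions are a standard tool for small values of random polynomials; see \cite{KS,CN}. Inequality \eqref{eq:self} is a case of the self-normalized bound of Bercu and Touati \cite[Theorem 2.1]{BT}. We include the short proofs of both inequalities. Our contribution is the observation that one arc suffices, which removes the need for the least common denominator.

Section \ref{sec:main} contains the statements. Section \ref{sec:embed} recalls the eigenvalues of a circulant matrix and the consequences for Toeplitz matrices. We bound $\smax$ in Section \ref{sec:max}, and $\smin$ in Sections \ref{sec:min} (non-symmetric case) and \ref{sec:sym} (symmetric case). Section \ref{sec:cond} combines the bounds. The proof of \eqref{eq:old} and its finite variance version consists of formula \eqref{eq:eig} and Sections \ref{sec:max}, \ref{sec:min} and \ref{sec:cond}.

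\section{Main results}\label{sec:main}

Throughout, $n\ge3$, and $\xi_j$, $j\in\Z$, are i.i.d.\ real random variables which are \emph{non-degenerate}, that is, not almost surely constant. Condition \eqref{H} implies non-degeneracy. The letters $c,C$ denote positive constants that depend only on the distribution of $\xi_0$ and may change from line to line. We write $\tau(n)$ for the number of divisors of $n$.

The circulant matrix with first row $(x_0,\dots,x_{n-1})$ has $(j,l)$ entry $x_{(l-j)\bmod n}$. We denote it by $\Cn$ when $x_j=\xi_j$, and by $\Cs$ when $x_j=\xi_{\min(j,n-j)}$.

\subsection{Extreme singular values}

\begin{theorem}[Circulant: Maximum singular value]\label{thm:max}
Suppose $\E\xi_0=0$ and $s^2:=\E\xi_0^2<\infty$. Let $\mathcal{M}_n$ be either $\Cn$ or $\Cs$. Then
\[
\Prob{\smax(\mathcal{M}_n)\ge 7s\,n^{1/2}\log n}\le \frac{C}{\log n}.
\]
If also $\E\xi_0^4<\infty$, then
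\[
\Prob{\smax(\mathcal{M}_n)\ge 10s\,(n\log n)^{1/2}}\le \frac Cn,
\]
and the right side improves to $C/n^2$ if $\E\xi_0^8<\infty$.
\end{theorem}

The next two results need no moments.

\begin{theorem}[Non-symmetric circulant: Minimum singular value]\label{thm:min}
For every non-degenerate $\xi_0$ and every $t\ge0$,
\[
\Prob{\smin(\Cn)\le t}\le C\left(t^2+n^{-1/2}\right).
\]
\end{theorem}

\begin{theorem}[Symmetric circulant: Minimum singular value]\label{thm:minsym}
For every non-degenerate $\xi_0$ and every $t\ge0$,
\[
\Prob{\smin(\Cs)\le t}\le C\left(t\,n^{1/2}+\tau(n)\,n^{-1/2}\log n\right).
\]
\end{theorem}

\subsection{Condition number}

The following is the main theorem.

\begin{theorem}[Non-symmetric circulant: Condition number]\label{thm:cond}
Suppose $\E\xi_0=0$ and $0<s^2=\E\xi_0^2<\infty$. Let $\varepsilon>0$ and $\rho\ge0$. If $\E\xi_0^4<\infty$, then
\[
\Prob{\kappa(\Cn)\le\frac{10s}{\varepsilon}n^{\rho+1/2}(\log n)^{1/2}}\ge1-C\left(\varepsilon^2n^{-2\rho}+n^{-1/2}\right).
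\]
Without the fourth moment assumption,
\[
\Prob{\kappa(\Cn)\le\frac{7s}{\varepsilon}n^{\rho+1/2}\log n}\ge1-C\left(\varepsilon^2n^{-2\rho}+(\log n)^{-1}\right).
\]
\end{theorem}

A variable with an m.g.f.\ near zero has all moments, so Theorem \ref{thm:cond} contains both parts of \cite[Theorem 2.10]{Man}. Likewise, Theorem \ref{thm:min} contains \cite[Theorem 2.8]{Man}.

\begin{theorem}[Symmetric circulant: Condition number]\label{thm:condsym}
Suppose $\E\xi_0=0$, $s^2=\E\xi_0^2>0$ and $\E\xi_0^4<\infty$. For $\varepsilon>0$ and $\rho\ge0$,
\[
\Prob{\kappa(\Cs)\le\frac{10s}{\varepsilon}n^{\rho+1}(\log n)^{1/2}}\ge1-C\left(\varepsilon n^{-\rho}+\tau(n)\,n^{-1/2}\log n\right).
\]
\end{theorem}

\begin{remark}\label{rem:exponent}
Take $t=\varepsilon n^{-0.51}$ in Theorem \ref{thm:minsym} and $\rho=0.01$ in Theorem \ref{thm:condsym}. Since $\tau(n)=n^{\mathrm{o}(1)}$ \cite[Theorem 13.12]{Apo}, both exceptional probabilities are $\mathrm{O}(\varepsilon n^{-0.01}+n^{-1/2+\mathrm{o}(1)})$. Theorems 2.9 and 2.11 of \cite{Man} state the bound $\mathrm{O}(\varepsilon n^{-0.1}+n^{-77/300+\mathrm{o}(1)})$. Our second term is smaller, but our first term is larger. The exponent $0.1$ is in fact false for Gaussian entries, as we show in Remark \ref{rem:gauss}. It arises in \cite[Section 7]{Man}, where $n^{0.51}n^{1/2}$ is entered as $n^{1.1}$ instead of $n^{1.01}$. The non-symmetric case is not affected.
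\end{remark}

\section{Circulant matrices and Toeplitz matrices}\label{sec:embed}

Let $w=e^{2\pi i/n}$. The orthogonal vectors $(w^{jk})_{0\le j<n}$, $0\le k<n$, are eigenvectors of every circulant matrix of order $n$. The singular values of such a matrix are therefore the moduli of its eigenvalues. The eigenvalues of $\Cn$ are
\begin{equation}\label{eq:eig}
\lambda_k=\sum_{j=0}^{n-1}\xi_jw^{jk},\qquad 0\le k<n,
\end{equation}
and those of $\Cs$ are
\begin{equation}\label{eq:eigsym}
\lambda_k^{sym}=\xi_0+2\sum_{0<j<n/2}\xi_j\cos\frac{2\pi jk}{n}+(-1)^k\xi_{n/2},\qquad 0\le k<n,
\end{equation}
where the last term is omitted for odd $n$.

\subsection{Circulant embedding}
This subsection recovers the Toeplitz estimates of \cite{Man} by the embedding used there, and is not needed later. Let $T$ be the $n\times n$ Toeplitz matrix $(\xi_{l-j})$. It is the upper left block of the circulant matrix $\mathcal{C}$ with first row $(\xi_0,\dots,\xi_n,\xi_{-n+1},\dots,\xi_{-1})$, which has the distribution of $\mathcal{C}_{2n}$. For the symmetric matrix $T=(\xi_{|l-j|})$, take $\mathcal{C}=\mathcal{C}_{2n}^{sym}$ instead. In both cases we can write
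\[
\mathcal{C}=\begin{bmatrix}T&B\\B&T\end{bmatrix},\qquad A:=\begin{bmatrix}T\\B\end{bmatrix}.
\]
Restricting $\mathcal{C}$ to the vectors $(x,0)$ gives $\smax(T)\le\smax(\mathcal{C})$ and $\kappa(A)\le\kappa(\mathcal{C})$. Hence, with $2n$ in place of $n$, Theorem \ref{thm:max} applies to $T$, and Theorem \ref{thm:cond} or \ref{thm:condsym} applies to $A$.

Suppose $\mathcal{C}$ is invertible. It acts on the vectors $(x,\pm x)$ as $T\pm B$. Thus $\smin(T\pm B)\ge\smin(\mathcal{C})$, and each diagonal block of $\mathcal{C}^{-1}$ equals $S=\frac12\left((T+B)^{-1}+(T-B)^{-1}\right)$. Multiplying out gives $T=(T+B)S(T-B)$. Therefore $\smin(T)\ge\smin(\mathcal{C})^2\smin(S)$, and
\[
\kappa(T)\le\frac{\kappa(\mathcal{C})}{\smin(\mathcal{C})\,\smin(S)}.
\]
This inequality is deduced in \cite{Man} from a result of Govaerts and Pryce \cite{GP}. We do not address the conjecture in \cite{Man} that $S$ is well conditioned.

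\section{Proof of Theorem \ref{thm:max}}\label{sec:max}

Put $V=\sum_{j=0}^{n-1}\xi_j^2$ and fix $v\ge ns^2$. Consider a linear form $L=\sum_{j=0}^{n-1}a_j\xi_j$ with $a_j\in[-1,1]$. For all real $x$,
\[
e^{x-x^2/2}\le\frac{1}{1-x+x^2/2}\le1+x+\frac{x^2}{2},
\]
because $e^y\ge1+y$ and $(1+x^2/2)^2-x^2\ge1$. Taking $x=ua_j\xi_j$ with $u>0$, we get
\[
\E e^{ua_j\xi_j-u^2\xi_j^2/2}\le1+u^2s^2/2\le e^{u^2s^2/2}.
\]
By independence, $\E e^{uL-u^2V/2}\le e^{u^2v/2}$. For $y>0$, Markov's inequality with $u=y/(2v)$ now gives
\begin{equation}\label{eq:self}
\Prob{L\ge y,\ V\le v}\le e^{-uy+u^2v}=e^{-y^2/(4v)}.
\end{equation}
If $\smax(\Cn)\ge2y$, then one of the $4n$ forms $\pm\re\lambda_k$, $\pm\im\lambda_k$ is at least $y$. If $\smax(\Cs)\ge2y$, then one of the $2n$ forms $\pm\lambda_k^{sym}/2$ is at least $y$. All these forms have coefficients in $[-1,1]$, so the choice $y=(12v\log n)^{1/2}$ yields
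\[
\Prob{\smax(\mathcal{M}_n)\ge7(v\log n)^{1/2}}\le4n^{-2}+\Prob{V>v}.
\]
For $v=ns^2\log n$, the last probability is at most $1/\log n$ by Markov's inequality. For $v=2ns^2$, it is at most $C/n$ by Chebyshev's inequality if $\E\xi_0^4<\infty$. If $\E\xi_0^8<\infty$, it is at most $C/n^2$, since then $\E(V-ns^2)^4\le Cn^2$. \qed

\section{Proof of Theorem \ref{thm:min}}\label{sec:min}

\begin{lemma}[Esseen's inequality]\label{lem:esseen}
For a random vector $X\in\R^m$ and $t>0$,
\[
\Prob{|X|\le t}\le(2t)^m\int_{[-1/t,1/t]^m}\left|\E e^{i\langle z,X\rangle}\right|dz .
\]
\end{lemma}

\begin{proof}
The function $F(x)=\int_{-1}^1(1-|u|)e^{iux}\,du=2(1-\cos x)/x^2$ is non-negative, and is at least $1/2$ on $[-1,1]$. Hence $\Prob{|X|\le t}\le2^m\,\E\prod_{l=1}^mF(X_l/t)$. Insert the integral that defines $F$, apply Fubini's theorem, and substitute $u=tz$.
\end{proof}

Let $\varphi(u)=\E e^{iu\xi_0}$ and $\eta=\xi_0-\xi_1$. Multiplying all the $\xi_j$ by a fixed positive number changes only the constants in Theorems \ref{thm:min} and \ref{thm:minsym}. Since $\eta$ is not almost surely zero, we may therefore assume that $a:=\frac16\E[\eta^2\mathbf{1}_{\{|\eta|\le1\}}]$ is positive. As $1-\cos x\ge x^2/3$ on $[-1,1]$, for $|u|\le1$ we have
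\[
|\varphi(u)|^2=1-\E[1-\cos(u\eta)]\le1-2au^2\le e^{-2au^2}.
\]
Thus $|\varphi|\le g$, where
\[
g(u):=\begin{cases}e^{-au^2},&|u|\le1,\\ 1,&|u|>1.\end{cases}
\]

Let $d_k=n/\gcd(k,n)$ be the order of $w^k$. Put $m_k=1$ if $d_k\le2$, in which case $\lambda_k$ is real, and put $m_k=2$ otherwise. We regard $\lambda_k$ as a vector in $\R^{m_k}$, where $\R\subset\C=\R^2$ and $\langle z,z'\rangle=\re(\bar zz')$. By \eqref{eq:eig} and independence,
\[
\left|\E e^{i\langle z,\lambda_k\rangle}\right|\le\Phi_k(z):=\prod_{j=0}^{n-1}g\left(\re(\bar zw^{jk})\right).
\]

\begin{lemma}[One arc]\label{lem:arc}
Let $t\ge8\pi/d_k$, and let $z\in\R^{m_k}$ satisfy $|z|\le2/t$. Then
\[
\Phi_k(z)\le e^{-cn|z|^2}+e^{-cnt}.
\]
\end{lemma}

\begin{proof}
Write $r=|z|$. If $r\le1$, all the arguments of $g$ lie in $[-1,1]$, and the sum of their squares is
\[
\frac{nr^2}{2}+\frac12\re\Big(\bar z^2\sum_{j=0}^{n-1}w^{2jk}\Big)\ge\frac{nr^2}{2}.
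\]
Indeed, the inner sum vanishes if $d_k\ge3$, while for $d_k\le2$ it equals $n$ and $z$ is real. So $\Phi_k(z)\le e^{-anr^2/2}$.

Now let $r>1$, and note that $r\le2/t\le d_k/(4\pi)$. The points $\bar zw^{jk}$ are the vertices of a regular $d_k$-gon on the circle of radius $r$, each taken $n/d_k$ times. Consecutive vertices are at arc distance $2\pi r/d_k$. The closed arc of the upper semicircle that lies above the segment $[1/2,1]$ has length at least $1/2$. It therefore contains at least
\[
\left\lfloor\frac{d_k}{4\pi r}\right\rfloor\ge\frac{d_k}{8\pi r}
\]
vertices. Hence at least $n/(8\pi r)\ge nt/(16\pi)$ factors of $\Phi_k(z)$ are at most $e^{-a/4}$. The other factors are at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:min}]
The cube $[-1/t,1/t]^{m_k}$ lies in the ball $|z|\le2/t$ and has volume $(2/t)^{m_k}$. Also, $\int_{\R^{m_k}}e^{-cn|z|^2}dz\le Cn^{-m_k/2}$. So the two lemmas give
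\begin{equation}\label{eq:ball}
\Prob{|\lambda_k|\le t}\le C\left(\frac{t}{\sqrt n}\right)^{m_k}+Ce^{-cnt}\qquad\text{for }t\ge8\pi/d_k .
\end{equation}
Each $d_k$ divides $n$, and a divisor $d$ occurs for at most $d$ values of $k$. Pairing each divisor $d$ with $n/d$, we get
\begin{equation}\label{eq:div}
\sum_{k=0}^{n-1}\frac1{d_k}\le\tau(n)\le2\sqrt n .
\end{equation}
Given $t\ge0$, apply \eqref{eq:ball} at the radius $t_k=t+8\pi d_k^{-1/2}$, which satisfies $t_k\ge8\pi/d_k$ and $nt_k\ge\sqrt n$. At most two indices have $m_k=1$. Therefore
\[
\Prob{\smin(\Cn)\le t}\le\sum_{k=0}^{n-1}\Prob{|\lambda_k|\le t_k}
\le C\,\frac{t+1}{\sqrt n}+\frac Cn\sum_{k=0}^{n-1}\left(t^2+\frac1{d_k}\right)+Cne^{-c\sqrt n}.
\]
By \eqref{eq:div} and $t/\sqrt n\le t^2+1/n$, the right side is at most $C(t^2+n^{-1/2})$.
\end{proof}

\begin{remark}
Neither term in Theorem \ref{thm:min} can be improved in general. For standard Gaussian entries, the $\lambda_k$ with $0<k<n/2$ are independent and $\Prob{|\lambda_k|>t}=e^{-t^2/n}$, so $\Prob{\smin(\Cn)\le t}\ge1-e^{-t^2/4}$. For uniform random signs and even $n$, we have $\Prob{\lambda_0=0}=2^{-n}\binom{n}{n/2}\ge cn^{-1/2}$, as noted in \cite{Mec}.
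\end{remark}

\section{Proof of Theorem \ref{thm:minsym}}\label{sec:sym}

We keep the normalization and notation of Section \ref{sec:min}. For real $u$, the factors of $\Phi_k(u)$ with indices $j$ and $n-j$ are equal. The unpaired factors, with $j=0$ or $j=n/2$, are each at least $e^{-a}$. Hence \eqref{eq:eigsym} gives
\[
\left|\E e^{iu\lambda_k^{sym}/2}\right|\le\prod_{0<j<n/2}g\left(u\cos\frac{2\pi jk}{n}\right)\le e^a\,\Phi_k(u)^{1/2}.
\]
Apply Lemma \ref{lem:esseen} with $m=1$ to $\lambda_k^{sym}/2$, and use Lemma \ref{lem:arc}, which allows real $z$ for every $k$. For a constant $c_1>0$ depending only on the distribution of $\xi_0$, we obtain
\[
\Prob{|\lambda_k^{sym}|\le t}\le\Prob{|\lambda_k^{sym}/2|\le t}\le\frac{Ct}{\sqrt n}+Ce^{-c_1nt}\qquad\text{for }t\ge8\pi/d_k .
\]
Given $t\ge0$, use this at the radius $t_k=t+K(\log n)/d_k$, where $K=\max(8\pi,2/c_1)$. Then $t_k\ge8\pi/d_k$ and $e^{-c_1nt_k}\le n^{-2}$. Summing over $k$ and using \eqref{eq:div}, we get
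\[
\Prob{\smin(\Cs)\le t}\le C\left(t\sqrt n+\frac{\tau(n)\log n}{\sqrt n}+\frac1n\right).
\]
The last term is smaller than the second, and the theorem follows. \qed

\begin{remark}\label{rem:gauss}
The term $t\sqrt n$ is necessary. Let $\xi_0$ be standard Gaussian, so that \eqref{H} holds with $q=0.3$ and $M=2$. For odd $n$ and $0<k,l<n/2$,
\[
\E\left[\lambda_k^{sym}\lambda_l^{sym}\right]=2\sum_{j=0}^{n-1}\cos\frac{2\pi jk}{n}\cos\frac{2\pi jl}{n}-1=n\mathbf{1}_{\{k=l\}}-1 .
\]
For $t\le1$, each of the events $\{|\lambda_k^{sym}|\le t\}$ thus has probability at least $ct/\sqrt n$. Any two of them occur together with probability at most $Ct^2/n$, because the covariance matrix of the pair has determinant $n(n-2)$. By Bonferroni's inequality,
\[
\Prob{\smin(\Cs)\le t}\ge ct\sqrt n-Ct^2n .
\]
For $t=n^{-0.51}$ and large odd $n$, this is at least $cn^{-0.01}$. So \cite[Theorem 2.9]{Man} fails as stated for $\varepsilon=1$.

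Moreover, $\smax(\Cs)$ is at least the norm of the first row, which exceeds $\sqrt n/2$ with probability $1-\mathrm{O}(1/n)$ by Chebyshev's inequality. Taking $t=n^{-0.52}$ gives $\Prob{\kappa(\Cs)\ge n^{1.02}/2}\ge cn^{-0.02}$ for large odd $n$. This rules out the exponent $0.1$ in \cite[Theorem 2.11]{Man} as well.
\end{remark}

\section{Proof of the condition number bounds}\label{sec:cond}

For any square random matrix $A$ and any $R,t>0$,
\[
\Prob{\kappa(A)>R/t}\le\Prob{\smax(A)\ge R}+\Prob{\smin(A)\le t}.
\]

\begin{proof}[Proof of Theorem \ref{thm:cond}]
Take $A=\Cn$ and $t=\varepsilon n^{-\rho}$. By Theorem \ref{thm:min}, the second term is at most $C(\varepsilon^2n^{-2\rho}+n^{-1/2})$. By Theorem \ref{thm:max}, the first term is at most $C/n$ for $R=10s(n\log n)^{1/2}$ if the fourth moment is finite. With finite variance alone, it is at most $C/\log n$ for $R=7s\,n^{1/2}\log n$. These choices give the two assertions.
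\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:condsym}]
Take $A=\Cs$, $t=\varepsilon n^{-\rho-1/2}$ and $R=10s(n\log n)^{1/2}$, and apply Theorems \ref{thm:max} and \ref{thm:minsym}.
\end{proof}

\end{document}
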